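# A SHORT CONVERGENCE PROOF FOR A NON-MONOTONE SMOOTHING-TYPE ALGORITHM FOR SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*Abstract.* Tang, Dong, Fang and Sun proposed a non-monotone smoothing-type algorithm for second-order cone programming. Their main result states that, if the constraint matrix has full row rank, then every accumulation point of the iterates is a solution, and that the iterates converge quadratically to such a point if all generalized Jacobians there are non-singular. We give a short, self-contained proof under the same assumptions. The global part rests on one observation: summable step sizes cannot drive the smoothing parameter to zero. It needs neither the usual invariant neighbourhood nor a case distinction. The required properties of the smoothing function follow from two elementary identities, without computing its Jacobian or using the theory of semismooth functions.

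*Keywords*: second-order cone programming; smoothing Newton algorithm; non-monotone line search; global convergence; quadratic convergence

*MSC 2020*: 90C25, 90C30, 65K05

## 1. Introduction

Let
$$\mathcal K^p:=\{(u_1,\tilde u)\in\mathbb R\times\mathbb R^{p-1}:\ u_1\geqslant\|\tilde u\|\}$$
be the *second-order cone* of dimension $p$, and let $\mathcal K:=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_r}\subset\mathbb R^n$. Data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$ determine a second-order cone programming (SOCP) problem and its dual,
$$\text{(P)}\quad\min\{c^{\mathrm T}x:\ Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\quad\max\{b^{\mathrm T}y:\ A^{\mathrm T}y+s=c,\ s\in\mathcal K\}.$$
When both are strictly feasible, solving them amounts to solving the *optimality conditions* [1]
$$Ax=b,\quad A^{\mathrm T}y+s=c,\quad x\circ s=0,\quad x,s\in\mathcal K,\tag{1.1}$$
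where $\circ$ is the Jordan product of Section 2.

Smoothing-type algorithms apply Newton's method to a smooth approximation of (1.1). In the framework of Qi, Sun and Zhou [14], the smoothing parameter $\mu$ is one of the unknowns, and a perturbation of size $\mu_0\beta_k$ in the $k$th Newton equation keeps it positive. Tang, Dong, Fang and Sun [16] combined this framework with the non-monotone line search of Zhang and Hager [17]. Their main result is the global and local quadratic convergence of the resulting algorithm [16, Theorems 4.1 and 4.3].

Their global proof follows Huang, Hu and Han [11]. It first shows that $\{\beta_k\}$ and $\{\mu_k\}$ are monotone and that the iterates stay in the neighbourhood $\mu_k\geqslant\mu_0\beta_k$. It then excludes $\lim\beta_k>0$ by considering two cases for the step sizes, one of which requires limits of Newton directions and difference quotients. The invariant neighbourhood goes back to [14]. It also appears, together with the case distinction, in later non-monotone analyses such as [3]. Three further ingredients are not proved in [16]. For the invertibility of the Jacobian the reader is referred to [13], and for strong semismoothness and the quadratic rate to [6].

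In this paper we prove both theorems, together with these ingredients, for the same algorithm and under the same assumptions. Thus $A$ has full row rank, the conclusions concern an accumulation point of the iterates, and the quadratic rate requires non-singular generalized Jacobians at that point. The main simplification comes from the inequalities
$$\mu_{k+1}\geqslant(1-\alpha_k)\mu_k,\qquad\Gamma_{k+1}\leqslant(1-\theta\alpha_k)\Gamma_k,$$
where $\alpha_k$ is the step size, $\Gamma_k$ bounds the squared residual, and $\theta>0$ is a constant. If $\sum\alpha_k$ were finite, the first inequality would place every accumulation point in the smooth region, where the step sizes are locally bounded away from zero. So the series diverges whenever an accumulation point exists, and the second inequality gives $\Gamma_k\to0$. A second simplification is that the two identities (2.1) and (3.4) supply everything we need about the cone.

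Section 2 recalls the spectral decomposition. Section 3 treats the smoothing function, states the algorithm and shows that it is well-defined. Section 4 proves the convergence theorems, and Section 5 concludes.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. "Smooth" means infinitely differentiable, and $\mathrm i$ is the imaginary unit. For a locally Lipschitz map $H$, Clarke's generalized Jacobian $\partial H(z)$ is the convex hull of all limits of Jacobians of $H$ at points of differentiability tending to $z$ [7].

## 2. Preliminaries

Consider first a single cone $\mathcal K^p$ with $p\geqslant2$. The Jordan product is
$$u\circ v:=(\langle u,v\rangle,\ u_1\tilde v+v_1\tilde u).$$
Its unit is $\mathbf e:=(1,0,\dots,0)$, and $u^2:=u\circ u$. Given $u$, choose a unit vector $\omega$ with $\tilde u=\|\tilde u\|\omega$. Then $u$ has the *spectral decomposition*
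$$u=\xi_1c_1+\xi_2c_2,\qquad \xi_j:=u_1+(-1)^j\|\tilde u\|,\qquad c_j:=\tfrac12(1,(-1)^j\omega).$$
The spectral vectors $c_1,c_2$ are orthogonal and satisfy
$$c_j^2=c_j,\qquad c_1\circ c_2=0,\qquad c_1+c_2=\mathbf e,\qquad\|c_j\|^2=\langle c_j,\mathbf e\rangle=\tfrac12 .$$
For $u\in\mathcal K^p$ one defines $\sqrt u:=\sqrt{\xi_1}\,c_1+\sqrt{\xi_2}\,c_2$.

Let $d_1,d_2$ be the spectral vectors of a second point. The numbers $\langle c_j,d_l\rangle$ are non-negative by the Cauchy–Schwarz inequality, and they form a $2\times2$ matrix whose row and column sums equal $1/2$. Expanding both sides therefore gives, for all real $a_j,b_l$,
$$\Big\|\sum_j a_jc_j-\sum_l b_ld_l\Big\|^2=\sum_{j,l}\langle c_j,d_l\rangle(a_j-b_l)^2.\tag{2.1}$$
This is the analogue of a classical identity for normal matrices [9]. For the corresponding Lipschitz estimate for operators, see [12].

The case $p=1$ is included by identifying $u_1\in\mathbb R$ with $(u_1,0)\in\mathbb R^2$. For the product cone $\mathcal K$, the Jordan product, the unit and the square root are taken block by block.

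## 3. The algorithm

For $w=(t,u)\in\mathbb R\times\mathbb R^n$, put
$$g(w):=\sqrt{u^2+t^2\mathbf e}.$$
The smoothing function used in [16], which comes from [10] and [6], can be written as
$$\varphi(\mu,x,s):=(1+\mu)(x+s)-g\big(2\mu,(1-\mu)(x-s)\big).\tag{3.1}$$
For $z=(\mu,x,y,s)\in\mathbb R\times\mathbb R^n\times\mathbb R^m\times\mathbb R^n$, let
$$H(z):=\begin{pmatrix}\mu\\ b-Ax\\ c-A^{\mathrm T}y-s\\ \varphi(\mu,x,s)\end{pmatrix},\qquad\Psi(z):=\|H(z)\|^2,\qquad\Omega:=\{z:\ \mu>0\}.\tag{3.2}$$
It is well known that $\varphi(0,x,s)=0$ if and only if $x,s\in\mathcal K$ and $x\circ s=0$ (see [8]). Hence the zeros of $H$ are the points $(0,x,y,s)$ satisfying (1.1). This fact serves only to interpret the results.

The following properties of $g$ are known; see [8], [4] and, for strong semismoothness, [5]. We prove them directly, by writing the usual closed form of the square root in terms of the modulus of a complex polynomial.

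**Theorem 3.1.** *The function $g$ has the following properties.*

(i) *For all $(t,u)$ and $(\tau,v)$, we have $\|g(t,u)-g(\tau,v)\|^2\leqslant r(t-\tau)^2+\|u-v\|^2$.*

(ii) *It is smooth on the set $\{t\neq0\}$.*

(iii) *For every $w^*$, as $w=(t,u)\to w^*$ with $t\neq0$,*
$$g(w)-g(w^*)=g'(w)(w-w^*)+O(\|w-w^*\|^2).\tag{3.3}$$

*Proof.* It suffices to treat one block, so let $r=1$. With $u=\xi_1c_1+\xi_2c_2$ we have
$$g(w)=a_1c_1+a_2c_2,\qquad a_j:=|\xi_j+\mathrm it|.$$

(i) Write likewise $v=\eta_1d_1+\eta_2d_2$ and $b_l:=|\eta_l+\mathrm i\tau|$. By the triangle inequality, $(a_j-b_l)^2\leqslant(t-\tau)^2+(\xi_j-\eta_l)^2$. Multiply by $\langle c_j,d_l\rangle$, sum over $j,l$, and apply (2.1) on both sides.

(ii) The function
$$D(w):=(\xi_1+\mathrm it)(\xi_2+\mathrm it)=(u_1+\mathrm it)^2-\|\tilde u\|^2$$
is a polynomial in $w$ with values in $\mathbb C=\mathbb R^2$. Put $\varrho(w):=|D(w)|=a_1a_2$. Then $(a_1+a_2)^2=2\|w\|^2+2\varrho(w)$ and $(a_1+a_2)g(w)=u^2+(t^2+\varrho(w))\mathbf e$. Hence, for $w\ne0$,
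$$g(w)=F(w,\varrho(w)),\qquad F(w,q):=\frac{u^2+(t^2+q)\mathbf e}{\sqrt{2\|w\|^2+2q}}.\tag{3.4}$$
So $g$ is smooth wherever $D\neq0$, and in particular wherever $t\ne0$.

(iii) Put $h:=w-w^*$. If $D(w^*)\neq0$, then (3.3) is Taylor's formula. If $w^*=0$, it follows from Euler's identity $g'(w)w=g(w)$, since $g$ is positively homogeneous of degree one. In the remaining case $D(w^*)=0$ gives $\varrho(w)=O(\|h\|)$ and $D'(w)h=D(w)+O(\|h\|^2)$, so that
$$\varrho'(w)h=\Big\langle\frac{D(w)}{|D(w)|},D'(w)h\Big\rangle=\varrho(w)+O(\|h\|^2).$$
As $w^*\neq0$, the map $F$ is smooth near $(w^*,0)$. Taylor's formula and the chain rule now give
$$g(w)-g(w^*)=F'(w,\varrho(w))\,(h,\varrho(w))+O(\|h\|^2)=g'(w)h+O(\|h\|^2).\qquad\square$$

We now state Algorithm 3.1 of [16]. Its recursion $\beta_{k+1}=\min\{\gamma,\gamma\Psi(z^{k+1}),\beta_k\}$ is written here in closed form.

**Algorithm 3.1** (Tang, Dong, Fang and Sun).

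*Step 0.* Fix $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, $0\leqslant\lambda_{\min}<\lambda_{\max}<1$, and $\mu_0>0$ with $\kappa:=1-\mu_0\gamma>0$. Take any $(x^0,y^0,s^0)$. Put $z^0:=(\mu_0,x^0,y^0,s^0)$, $\bar z:=(\mu_0,0,0,0)$, $\Gamma_0:=\Psi(z^0)$, $Q_0:=1$ and $k:=0$.

*Step 1.* Stop if $H(z^k)=0$. Otherwise put $\beta_k:=\gamma\min\{1,\Psi(z^0),\dots,\Psi(z^k)\}$.

*Step 2.* Find $\Delta z^k$ from
$$H'(z^k)\Delta z^k=\beta_k\bar z-H(z^k).\tag{3.5}$$

*Step 3.* Take as $\alpha_k$ the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ satisfying
$$\Psi(z^k+\alpha\Delta z^k)\leqslant(1-2\sigma\kappa\alpha)\Gamma_k.\tag{3.6}$$

*Step 4.* Put $z^{k+1}=(\mu_{k+1},x^{k+1},y^{k+1},s^{k+1}):=z^k+\alpha_k\Delta z^k$.

*Step 5.* Pick $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and put
$$Q_{k+1}:=\lambda_kQ_k+1,\qquad\Gamma_{k+1}:=\frac{\lambda_kQ_k\Gamma_k+\Psi(z^{k+1})}{Q_{k+1}}.$$
Increase $k$ by one and return to Step 1.

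**Lemma 3.1.** (i) *The map $H$ is locally Lipschitz everywhere and smooth on $\Omega$. For every $z^*$ in the closure of $\Omega$, as $z\to z^*$ within $\Omega$,*
$$H(z)-H(z^*)=H'(z)(z-z^*)+O(\|z-z^*\|^2).\tag{3.7}$$

(ii) *If $A$ has full row rank, then $H'(z)$ is non-singular for all $z\in\Omega$.*

*Proof.* (i) The only non-polynomial term of $H$ is $g(w(z))$, where $w(z):=(2\mu,(1-\mu)(x-s))$ is polynomial. So the first two claims follow from Theorem 3.1 (i) and (ii). For (3.7), substitute $w(z)-w(z^*)=w'(z)(z-z^*)+O(\|z-z^*\|^2)$ into (3.3), noting that $g'$ is bounded by Theorem 3.1 (i).

(ii) Let $(\Delta\mu,\Delta x,\Delta y,\Delta s)$ lie in the kernel of $H'(z)$. Then $\Delta\mu=0$, $A\Delta x=0$, $\Delta s=-A^{\mathrm T}\Delta y$, and
$$(1+\mu)(\Delta x+\Delta s)=(1-\mu)\,g'_u(w(z))\,(\Delta x-\Delta s).$$
Thus $\Delta x\perp\Delta s$, and the vectors $\Delta x\pm\Delta s$ have a common norm $\ell$. Theorem 3.1 (i) gives $\|g'_u\|\leqslant1$, so $(1+\mu)\ell\leqslant|1-\mu|\ell$. Since $\mu>0$, this forces $\ell=0$. Hence $\Delta x=\Delta s=0$, and $\Delta y=0$ by the rank assumption. $\square$

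The next lemma is the standard locally uniform estimate for a damped Newton step (cf. [14]). We use it both for the termination of the line search and for global convergence.

**Lemma 3.2.** *Let $A$ have full row rank and let $S\subset\Omega$ be compact. There is $\bar\alpha\in(0,1]$ such that, whenever $z\in S$, $0\leqslant\beta\leqslant\gamma\|H(z)\|$ and $H'(z)d=\beta\bar z-H(z)$,*
$$\Psi(z+\alpha d)\leqslant(1-2\sigma\kappa\alpha)\Psi(z)\qquad\text{for all }\alpha\in(0,\bar\alpha].$$

*Proof.* Since $\|\beta\bar z\|\leqslant(1-\kappa)\|H(z)\|$, we have
$$\Psi'(z)d=2\langle H(z),\beta\bar z-H(z)\rangle\leqslant-2\kappa\Psi(z),\qquad\|d\|\leqslant2\|H'(z)^{-1}\|\,\|H(z)\|.$$
By Lemma 3.1, $H'(z)^{-1}$ and $H(z)$ are bounded on $S$. So, for $\alpha$ below a threshold independent of $z$ and $\beta$, the segment from $z$ to $z+\alpha d$ lies in a fixed compact neighbourhood of $S$ in $\Omega$. There $\Psi''$ is bounded, and Taylor's formula gives
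$$\Psi(z+\alpha d)\leqslant(1-2\kappa\alpha+C\alpha^2)\Psi(z)$$
with $C$ independent of $z$, $\beta$ and $\alpha$. It remains to require also $C\bar\alpha\leqslant2(1-\sigma)\kappa$. $\square$

**Theorem 3.2.** *Let $A$ have full row rank, and put $\theta:=2\sigma\kappa(1-\lambda_{\max})\in(0,1)$. Then Algorithm 3.1 is well-defined and generates an infinite sequence in $\Omega$. For all $k$, we have $\Psi(z^k)\leqslant\Gamma_k$ and*
$$\mu_{k+1}\geqslant(1-\alpha_k)\mu_k,\qquad\Gamma_{k+1}\leqslant(1-\theta\alpha_k)\Gamma_k.\tag{3.8}$$

*Proof.* Assume inductively that $z^0,\dots,z^k\in\Omega$, $\Psi(z^k)\leqslant\Gamma_k$ and $1\leqslant Q_k\leqslant1/(1-\lambda_{\max})$. This is true for $k=0$. As $\Psi>0$ on $\Omega$, the algorithm does not stop, and the inequality $\min\{1,a^2\}\leqslant a$ for $a\geqslant0$ gives
$$0<\beta_k\leqslant\gamma\|H(z^k)\|.\tag{3.9}$$
Step 2 can be carried out by Lemma 3.1, and Step 3 by Lemma 3.2 with $S=\{z^k\}$. The first row of (3.5) yields
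$$\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\mu_0\beta_k,\tag{3.10}$$
which proves $z^{k+1}\in\Omega$ and the first inequality in (3.8). The bounds on $Q_k$ pass to $Q_{k+1}=\lambda_kQ_k+1$. Finally, Step 5 and (3.6) give
$$\Gamma_{k+1}=\Gamma_k-\frac{\Gamma_k-\Psi(z^{k+1})}{Q_{k+1}},\qquad\Gamma_k-\Psi(z^{k+1})\geqslant2\sigma\kappa\alpha_k\Gamma_k\geqslant0.$$
As in [17], the lower bound on $Q_{k+1}$ now yields $\Psi(z^{k+1})\leqslant\Gamma_{k+1}$, and the upper bound yields the second inequality in (3.8). $\square$

## 4. Convergence analysis

We begin with global convergence. The following statement contains [16, Theorem 4.1].

**Theorem 4.1.** *Let $A$ have full row rank, and let $z^*$ be any accumulation point of the sequence $\{z^k\}$ generated by Algorithm 3.1. Then $\Psi(z^k)\to0$ along the whole sequence, and $\Psi(z^*)=0$.*

*Proof.* Suppose that $\sum_k\alpha_k<\infty$, and choose $N$ with $\sum_{k\geqslant N}\alpha_k\leqslant1/2$. By (3.8), for all $k>N$,
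$$\mu_k\geqslant\mu_N\prod_{j=N}^{k-1}(1-\alpha_j)\geqslant\mu_N\Big(1-\sum_{j=N}^{k-1}\alpha_j\Big)\geqslant\frac{\mu_N}2>0.$$
Hence $z^*\in\Omega$. Apply Lemma 3.2 to a closed ball $S\subset\Omega$ centred at $z^*$. For each of the infinitely many $k$ with $z^k\in S$, every $\alpha\in(0,\bar\alpha]$ satisfies (3.6), because of (3.9) and $\Psi(z^k)\leqslant\Gamma_k$. So $\alpha_k\geqslant\delta\bar\alpha$ infinitely often, which contradicts summability.

Therefore $\sum_k\alpha_k=\infty$, and (3.8) gives
$$\Psi(z^k)\leqslant\Gamma_k\leqslant\Gamma_0\exp\Big(-\theta\sum_{j<k}\alpha_j\Big)\to0.$$
By continuity, $\Psi(z^*)=0$. $\square$

**Remark 4.1.** Multiplicative estimates for the smoothing parameter are familiar from non-interior path-following methods (e.g., [2]). Here such an estimate replaces the invariant $\mu_k\geqslant\mu_0\beta_k$ of [14] and [16], and the only property of $\beta_k$ used is (3.9). Theorems 3.2 and 4.1 therefore hold for every choice of $\beta_k$ satisfying (3.9), monotone or not. One example is $\beta_k=\gamma\min\{1,\Psi(z^k)\}$.

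We turn to the local result, which is [16, Theorem 4.3]. With (3.7) available, it follows by the Newton argument of Qi and Sun [15], as adapted to smoothing methods in [14].

**Theorem 4.2.** *Let $A$ have full row rank, and let $z^*$ be an accumulation point of the sequence $\{z^k\}$ generated by Algorithm 3.1. If every $V\in\partial H(z^*)$ is non-singular, then $z^k\to z^*$ and*
$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2),\qquad\mu_{k+1}=O(\mu_k^2).$$

*Proof.* By Theorem 4.1, $H(z^*)=0$. For $z\in\Omega$ near $z^*$, the matrices $H'(z)$ are bounded because $H$ is locally Lipschitz. Their inverses are bounded too, since otherwise $H'(z)$ would have a singular limit along some sequence $z\to z^*$, and this limit would belong to $\partial H(z^*)$.

Put $\varepsilon_k:=\|z^k-z^*\|$. The following estimates hold, with constants independent of $k$, whenever $\varepsilon_k$ is below a fixed threshold. By (3.7),
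$$z^k-z^*=H'(z^k)^{-1}H(z^k)+O(\varepsilon_k^2),\tag{4.1}$$
and hence $\varepsilon_k^2=O(\Psi(z^k))$. Lipschitz continuity gives $\beta_k\leqslant\gamma\Psi(z^k)=O(\varepsilon_k^2)$. Adding $\Delta z^k=H'(z^k)^{-1}(\beta_k\bar z-H(z^k))$ to (4.1), and then using Lipschitz continuity again, we obtain
$$\|z^k+\Delta z^k-z^*\|=O(\varepsilon_k^2),\qquad\Psi(z^k+\Delta z^k)=O(\varepsilon_k^4)=O(\Psi(z^k)^2).\tag{4.2}$$
Since $1-2\sigma\kappa>0$, there is therefore a ball $B$ centred at $z^*$ such that $z^k\in B$ implies
$$\|z^k+\Delta z^k-z^*\|\leqslant\tfrac12\varepsilon_k,\qquad\Psi(z^k+\Delta z^k)\leqslant(1-2\sigma\kappa)\Psi(z^k).$$
As $\Psi(z^k)\leqslant\Gamma_k$, we then have $\alpha_k=1$ and $z^{k+1}\in B$. Some iterate lies in $B$, so all later ones do, and they converge to $z^*$. The rate is quadratic by (4.2).

Finally, the positive sequence $\{\Psi(z^k)\}$ is eventually decreasing and tends to zero. Hence $\beta_k=\gamma\Psi(z^k)$ for all large $k$. By (3.10) and (4.2), for all large $k$,
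$$\mu_{k+1}=\mu_0\gamma\Psi(z^k)=O(\Psi(z^{k-1})^2)=O(\mu_k^2).\qquad\square$$

## 5. Conclusions

We have proved the global and local quadratic convergence theorems of [16] under their original assumptions, for any product of second-order cones, using only calculus and linear algebra. Global convergence reduces to the divergence of $\sum\alpha_k$, and the analysis of the smoothing function reduces to (2.1) and (3.4). Like the original theorems, ours do not assert that an accumulation point exists. The separate boundedness statement [16, Theorem 4.2] concerns a variant with a different smoothing function, and it is neither used nor reproved here.

## References

[1] *F. Alizadeh, D. Goldfarb*: Second-order cone programming. Math. Program. *95* (2003), 3–51.

[2] *J. V. Burke, S. Xu*: The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. Math. Oper. Res. *23* (1998), 719–734.

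[3] *C. Chen, D. Yu, D. Han, C. Ma*: A non-monotone smoothing Newton algorithm for solving the system of generalized absolute value equations. arXiv:2111.13808 (2021).

[4] *J.-S. Chen, X. Chen, P. Tseng*: Analysis of nonsmooth vector-valued functions associated with second-order cones. Math. Program. *101* (2004), 95–117.

[5] *X. D. Chen, D. Sun, J. Sun*: Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems. Comput. Optim. Appl. *25* (2003), 39–56.

[6] *X. Chi, S. Liu*: A non-interior continuation method for second-order cone programming. Optimization *58* (2009), 965–979.

[7] *F. H. Clarke*: Optimization and Nonsmooth Analysis. John Wiley & Sons, New York, 1983.

[8] *M. Fukushima, Z.-Q. Luo, P. Tseng*: Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. *12* (2002), 436–460.

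[9] *A. J. Hoffman, H. W. Wielandt*: The variation of the spectrum of a normal matrix. Duke Math. J. *20* (1953), 37–39.

[10] *Z. H. Huang, J. Han, Z. Chen*: Predictor-corrector smoothing Newton method, based on a new smoothing function, for solving the nonlinear complementarity problem with a $P_0$-function. J. Optim. Theory Appl. *117* (2003), 39–68.

[11] *Z. H. Huang, S. L. Hu, J. Han*: Convergence of a smoothing algorithm for symmetric cone complementarity problems with a nonmonotone line search. Sci. China, Ser. A *52* (2009), 833–848.

[12] *F. Kittaneh*: On Lipschitz functions of normal operators. Proc. Am. Math. Soc. *94* (1985), 416–418.

[13] *Y.-J. Liu, L.-W. Zhang, Y.-H. Wang*: Analysis of a smoothing method for symmetric conic linear programming. J. Appl. Math. Comput. *22* (2006), 133–148.

[14] *L. Qi, D. Sun, G. Zhou*: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. *87* (2000), 1–35.

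[15] *L. Qi, J. Sun*: A nonsmooth version of Newton's method. Math. Program. *58* (1993), 353–367.

[16] *J. Tang, L. Dong, L. Fang, L. Sun*: Analysis of a non-monotone smoothing-type algorithm for the second-order cone programming. Appl. Math., Praha *60* (2015), 35–49.

[17] *H. Zhang, W. W. Hager*: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. *14* (2004), 1043–1056.
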